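\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{T}}
\allowdisplaybreaks

\begin{document}

\title{Logarithmic Versus Exponential Latency: The Price of Causal CSI in Peak-Limited Over-the-Air Aggregation under Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study over-the-air computation (AirComp) of the sum of $K$ independent Gaussian vectors over $T$ blocks of i.i.d.\ Rayleigh fading, with fixed peak and average power budgets and a fixed number $b>1$ of channel uses per entry. Simulations of over-the-air federated learning (FL) suggest that a transceiver with only instantaneous channel state information (CSI) is nearly as good as one that knows the channels in advance. We prove that the two are exponentially far apart once coding across blocks is allowed. Fix the length of a fading block, and take any sufficiently large constant as the target for the per-entry mean squared error (MSE) of the sum. With noncausal CSI, coding over $\Theta(\log K)$ blocks is necessary and sufficient. With causal CSI, coding over $e^{\Theta(K)}$ blocks is necessary and sufficient. More generally, when $K/\ln(2T)$ is large, the optimal causal MSE lies between two fixed positive powers of this ratio. The lower bounds hold for all transceivers, linear or not, even with global CSI, common randomness, and noiseless feedback. If the length of a fading block may grow with $K$, we prove a weaker, stretched-exponential lower bound on the causal latency.
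\end{abstract}

\begin{IEEEkeywords}
Over-the-air computation, federated learning, causal channel state information, latency, converse.
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), an edge server needs the sum of the updates held by many edge devices. Over-the-air computation (AirComp) \cite{nazer} lets the wireless channel form this sum. Without fading, one channel use per entry delivers the sum with a mean squared error (MSE) that stays bounded as the number of devices $K$ grows.

Fading endangers this scalability. In every block some devices are in a deep fade, and a peak power budget prevents them from inverting their channels. The transceiver must either lose part of their updates or lower the amplitude of everybody else. How well it can do depends on the channel state information (CSI) that it has, and on when it has it.

\subsection{Motivation and Contributions}
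Zou \emph{et al.} \cite{zou} argue that an AirComp transceiver should be designed for all communication rounds jointly, under peak and average power budgets. Their alternating optimization needs the CSI of all rounds in advance. They therefore also train a knowledge-guided network that sees only the current CSI of the $K$ devices, and they observe almost the same performance. Ma \emph{et al.} \cite{ma} likewise report only a marginal gain from future CSI. Both comparisons concern power control for uncoded transmission. They leave open whether future CSI is dispensable for AirComp itself, that is, whether some causal transceiver, perhaps a learned and highly nonlinear one, can always come close to the best noncausal one.

We show that it cannot. We consider independent Gaussian updates, $T$ blocks of i.i.d.\ Rayleigh fading with $L$ channel uses each, fixed power budgets, and a fixed number $b$ of channel uses per entry. As usual for a code of fixed rate, the vector length is proportional to $LT$, and $T$ measures the latency. Our contributions are the following.

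\begin{itemize}
\item For fixed $L$ and $b\ge1$, every causal transceiver has MSE at least $(K/\ln(2T))^{\gamma}$ once $K/\ln(2T)$ is large, where $\gamma>0$ is a constant. The devices may know all present and past channels and all past received signals. For arbitrary $L$ and large $K$, the MSE is at least $K^{\gamma'}$ unless $\ln(2T)>K^{\gamma'}$, where $\gamma'>0$ does not depend on $L$.
\item For every $b>1$, we give a linear noncausal transceiver with bounded MSE and $T=O(\log K)$, in which each device foresees only its own channel. We also give a linear causal transceiver with MSE $O(\max\{1,K/\ln(2T)\}^2)$.
\item For fixed $L$, fixed $b>1$, and any sufficiently large constant MSE target, the minimum latency is $\Theta(\log K)$ with noncausal CSI and $e^{\Theta(K)}$ with causal CSI.
\end{itemize}

\subsection{Related Works}
\subsubsection{Transceiver design for AirComp}
Cao \emph{et al.} \cite{cao} and Liu \emph{et al.} \cite{liu} found the optimal power control for uncoded AirComp. Under Rayleigh fading and a peak budget, its MSE is $O(\sqrt K)$ in our normalization \cite{liu}. Several slots per entry are used in \cite{tang,hellstrom}. These works, like \cite{zou,ma}, optimize within a given transceiver structure and do not bound the performance of other structures.

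\subsubsection{Causal CSI, computation, and delay}
Jafar \cite{jafar} showed for several channel models that causal and noncausal state information give the same capacity if the receiver also has that information. Computation rates over fading channels with unrestricted delay are studied in \cite{jeonwang,jeonjung}. The closest converse known to us is that of Khisti \emph{et al.} \cite{khisti}. They improve on the cut-set bound for a modulo sum over a two-user erasure channel without transmitter CSI, using the fact that the signal of one user alone is independent of the sum. We use a masking effect of the same kind, but at many scales and against encoders that see the current channels. Exponential delays occur in ergodic interference alignment \cite{ergodic,johnson} as a property of particular schemes, and \cite{li} bounds the channel diversity needed by linear alignment. We know of no earlier exponential lower bound on the latency of all codes for computation over a fading channel.

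\subsubsection{Proof techniques}
Our noncausal design is an analog form of coding for memories with defects \cite{kuznetsov} (see also \cite{haikin}) and uses erasure-robust frames \cite{fickus,wang}. Our causal design sorts blocks by their fading state, as in \cite{goldsmith,jeonjung,ergodic}. The converse, which is the main contribution, borrows Rioul's transport proof of the entropy power inequality \cite{rioul}, the entropy increment method \cite{tao}, and the notion of a strong data processing inequality \cite{ahlswede}.

\subsection{Organization and Notations}
Section II sets up the model. Section III states the converse, Section IV gives the transceivers, and Section V determines the latency. Section VI concludes, and the Appendix contains the proofs.

Information is measured in nats, and $H(\cdot)$ is differential entropy. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[m]=\{1,\ldots,m\}$, $\bm s_{\le m}=(\bm s_k)_{k\le m}$, $\bm s_{>m}=(\bm s_k)_{k>m}$, $\bm y^t=(\bm y(1),\ldots,\bm y(t))$, and $\bm y=\bm y^T$, and similarly for other sequences.

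\section{System Model}
\subsection{Over-the-Air Aggregation}
Transmission takes $T$ rounds. Each round is one fading block of $L$ real channel uses, so there are $n=LT$ channel uses in total. Given $b\ge1$, let $N=\lceil n/b\rceil$. Device $k\in[K]$ holds a normalized update $\bm s_k\sim\mathcal N(\bm0,\bm I_N)$. The updates are independent, and the server wants $\bm s=\sum_k\bm s_k$.

The channel coefficients $h_k(t)\sim\mathcal{CN}(0,1)$ are independent over $k$ and $t$, and $\bm h(t)=(h_k(t))_{k\in[K]}$. After phase compensation, the server receives
\begin{align}
\bm y(t)=\sum_{k=1}^K|h_k(t)|\,\bm x_k(t)+\bm z(t)\in\mathbb R^L,\qquad t\in[T],
\end{align}
with independent noise $\bm z(t)\sim\mathcal N(\bm0,\sigma^2\bm I_L)$. A complex channel use counts as two real ones. As in \cite{zou}, the powers $p_k(t)=\frac1L\E[\|\bm x_k(t)\|^2\mid\bm h]$ must satisfy, almost surely,
\begin{align}\label{power}
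p_k(t)\le P^{\max},\qquad \frac1T\sum_{t=1}^Tp_k(t)\le\bar P,
\end{align}
where $0<\bar P\le P^{\max}$.

\subsection{Causal and Noncausal Transceivers}
All terminals share a random variable $\omega$ that is independent of the updates, channels, and noise.

\begin{definition}
A transceiver is \emph{causal} if $\bm x_k(t)$ is a measurable function of $(\bm s_k,\omega,\bm h^t,\bm y^{t-1})$. In a \emph{noncausal} transceiver, $\bm h^t$ is replaced by the whole sequence $\bm h$. In both cases, the estimate $\hat{\bm s}$ is a measurable function of $(\omega,\bm h,\bm y)$, and
\begin{align}
\MSE=\frac1N\,\E\|\hat{\bm s}-\bm s\|^2 .
\end{align}
The infima under \eqref{power} are denoted by $\MSE_{\rm c}(K,T)$ and $\MSE_{\rm nc}(K,T)$.
\end{definition}

\begin{remark}
Each device can compute anything that the server could broadcast, so the definition allows an unlimited downlink. It covers both designs of \cite{zou}, which have $b=1$, as well as retransmissions, lattice codes, and neural encoders and decoders. If $\bm s_k$ is a concatenation of several independent updates, then $\MSE$ is their time-average MSE.
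\end{remark}

\section{Converse Analysis for Causal Transceivers}
The performance of causal transceivers is governed by the ratio
\begin{align}
\kappa=\frac{K}{\ln(2T)} .
\end{align}

\begin{theorem}\label{thm1}
In the model of Section II, let $b\ge1$.
\begin{itemize}
\item[(a)] There are $\gamma,C>0$, depending only on $b$, $L$, and $P^{\max}/\sigma^2$, such that
\begin{align}
\MSE_{\rm c}(K,T)\ge\kappa^{\gamma}\qquad\text{whenever }\kappa\ge C .
\end{align}
\item[(b)] There are $\gamma',C'>0$, depending only on $b$ and $P^{\max}/\sigma^2$, such that for every $L$,
\begin{align}
\MSE_{\rm c}(K,T)\ge K^{\gamma'}\qquad\text{whenever }K\ge C'\text{ and }\ln(2T)\le K^{\gamma'} .
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}
The proof studies the information $\Phi(m)$ that $\bm y$ carries about $m$ updates when all other updates are known. Learning the sum accounts for about $\frac N2\ln m$ of it. We show that the remainder, per unit of $\ln m$, is almost as large as the entire information at a much smaller group size. Thus $\Phi(m)/(n\ln m)$ increases by a constant from one scale to the next. Since it is bounded, only a bounded number of scales fit between the MSE and $\kappa$.

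The remainder is large because deeply faded devices mask the sum: they contribute to it but hardly to the received signal. A noncausal code can remove the mask, because it can design its earlier signals for the very devices that will fade. A causal code must prepare before it knows who they are. The main step is to show that a subexponential number of channel uses is too small for this preparation.
\end{remark}

\begin{remark}
Theorem \ref{thm1} also bounds the learning error on a simple task. Let the local losses be $F_k(\bm w)=\frac12\|\bm w-\bm s_k\|^2$, and let $F=\frac1K\sum_kF_k$. Consider any FL algorithm that uses the above uplink with causal CSI, with any number of local iterations. Its output $\bm w$ gives the estimate $\hat{\bm s}=K\bm w$, and $\nabla F(\bm w)=(\hat{\bm s}-\bm s)/K$. Hence $\E\|\nabla F(\bm w)\|^2\ge N\kappa^\gamma/K^2$ whenever $\kappa\ge C$.
\end{remark}

\section{Transceiver Design}
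Let $b>1$, $\epsilon=(1-1/b)/6$, and $r=\lceil T/b\rceil$. For large $T$, Lemma \ref{lem4} in Appendix B gives a matrix $\bm A=[\bm a_1,\ldots,\bm a_T]\in\mathbb R^{r\times T}$ and a constant $\delta=\delta(b)>0$ with
\begin{align}\label{frame}
\|\bm A\|\le1,\qquad \sum_{j\in\mathcal U}\bm a_j\bm a_j^\tr\succeq\delta^2\bm I_r\quad\text{for all }\mathcal U\subseteq[T]\text{ with }|\mathcal U|\ge(1-4\epsilon)T .
\end{align}
Device $k$ arranges $\bm s_k$ as an $r\times L$ matrix $\bm S_k$, padded with zeros. Given a set $\mathcal U_k$ of at least $(1-4\epsilon)T$ columns, it computes
\begin{align}
\bm c_{k,j}=\bm S_k^\tr\Big(\sum_{i\in\mathcal U_k}\bm a_i\bm a_i^\tr\Big)^{-1}\bm a_j,\quad j\in\mathcal U_k,
\qquad\text{so that}\qquad \sum_{j\in\mathcal U_k}\bm a_j\bm c_{k,j}^\tr=\bm S_k .
\end{align}
Fix a threshold $\theta>0$ and the receive normalizing factor $\eta=\theta\delta^4\bar P$. Round $t$ can \emph{serve} column $j$ if $|h_k(t)|^2\ge\theta$ for all $k$ with $j\in\mathcal U_k$. These devices then send $\bm x_k(t)=\sqrt\eta\,\bm c_{k,j}/|h_k(t)|$, the others are silent, and the server adds $\bm a_j\bm y(t)^\tr/\sqrt\eta$ to its estimate of $\sum_k\bm S_k$.

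\subsection{Design with Noncausal CSI}
Set $\theta=\epsilon$, and let round $t$ serve column $t$. Device $k$ takes $\mathcal U_k=\{t:|h_k(t)|^2\ge\theta\}$. If this set has fewer than $(1-4\epsilon)T$ elements, the device stays silent throughout.

\subsection{Design with Causal CSI}
Here the sets $\mathcal U_k$ are fixed beforehand, and each column waits for a suitable round. Let $d$ be the largest integer in $[0,\epsilon K]$ with $Q=\binom Kd\le\sqrt T$, and set $\theta=\epsilon(d+1)/K$. Use each $d$-subset of $[K]$ as the label of $\lfloor(1-2\epsilon)T/Q\rfloor$ columns, with at most one label per column. Let $\mathcal U_k$ consist of the labeled columns whose label does not contain $k$.

If at most $d$ devices have $|h_k(t)|^2<\theta$ in round $t$, the terminals use $\omega$ to complete this set to a $d$-subset, uniformly at random. The round then serves an unserved column with that label, if one exists. All other rounds are idle. If a labeled column is still unserved at the end, the server outputs zero.

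\begin{theorem}\label{thm2}
In the model of Section II, let $b>1$. There are $D_0,C_0>0$, depending only on $b$ and $\bar P/\sigma^2$, such that for every $L$:
\begin{itemize}
\item[(a)] $\MSE_{\rm nc}(K,T)\le D_0$ whenever $T\ge C_0\ln(2K)$;
\item[(b)] $\MSE_{\rm c}(K,T)\le D_0\max\{1,\kappa\}^2$ for all $K$ and $T$.
\end{itemize}
Both bounds are attained by linear transceivers that do not use feedback of $\bm y$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\section{Latency Comparison}
Let $T_{\rm c}(K,D)$ be the smallest $T$ with $\MSE_{\rm c}(K,T)\le D$, and define $T_{\rm nc}(K,D)$ likewise.

\begin{theorem}\label{thm3}
In the model of Section II, fix $b>1$, $L$, $\bar P$, $P^{\max}$, $\sigma^2$, and $D\ge D_0$. As $K\to\infty$,
\begin{align}
T_{\rm nc}(K,D)=\Theta(\log K),\qquad T_{\rm c}(K,D)=e^{\Theta(K)} .
\end{align}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

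\begin{remark}
If $T\to\infty$ with $K$ fixed, both kinds of CSI achieve an MSE of at most $D_0$, so an ergodic analysis does not see this separation. In contrast, fix $L$ and $b>1$, and let $T$ be polynomial in $K$ and at least $C_0\ln(2K)$. The noncausal MSE is then bounded, while the causal MSE grows as a power of $K$. No constant increase of the power or of $b$ removes that growth.
\end{remark}

\begin{remark}
These results are scaling laws. The proof gives $\gamma=(2bL)^{-O(b)}$ and a very large constant $C$, so it does not contradict the simulations in \cite{zou,ma}. The converse uses the peak constraint and the independence of the fading over time. The designs use $b>1$ and need the whole vector $\bm s_k$ at the start.
\end{remark}

\section{Conclusion}
For independent Gaussian updates, peak-limited devices, and i.i.d.\ Rayleigh fading blocks of fixed length, a bounded aggregation error at $b>1$ channel uses per entry takes logarithmic latency with noncausal CSI and exponential latency with causal CSI. In this model, no transceiver architecture or training method can replace knowledge of future channels at subexponential latency. We have not determined the exact power of $\kappa$ in the causal MSE. We also do not know whether the stretched exponential in Theorem \ref{thm1}(b) can be improved to $e^{\Omega(K)}$ uniformly in $L$.

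\appendix
\subsection{Proof of Theorem \ref{thm1}}
Fix a causal transceiver with finite MSE, and let $D=\max\{1,\MSE\}$. Let $P=\max\{1,P^{\max}/\sigma^2\}$, and rescale so that $\sigma=1$. The received contributions $\bm u_k(t)=|h_k(t)|\bm x_k(t)$ satisfy
\begin{align}\label{peak}
\E[\|\bm u_k(t)\|^2\mid\bm h]\le|h_k(t)|^2LP .
\end{align}
We assign the roles of the devices by a uniformly random permutation included in $\omega$. This preserves causality, the MSE, and \eqref{peak}. It makes all moments and information quantities below invariant under relabeling of the devices, which we refer to as \emph{symmetry}.

Let $K'=\lfloor K/2\rfloor$ and $\Theta=(\omega,\bm h,\bm s_{>K'})$. Let $V=\bm s+\sqrt D\bm z_0$ be a noisy version of the sum. Here and below, $\bm z_0$ and $\bm z'(t)$ are standard Gaussian and independent of everything else. For $m\le K'$, define
\begin{align}
\Phi(m)&=I(\bm s_{\le m};\bm y\mid\bm s_{>m},\Theta),\\
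\Psi(m,v)&=I(\bm s_{\le m};U_{m,v}\mid\bm y,\Theta),\qquad U_{m,v}(t)=\sum_{k\le m}\bm u_k(t)+\sqrt v\,\bm z'(t).
\end{align}
We repeatedly use the Gaussian bound $H(X\mid\cC)\le\frac d2\ln(2\pi e\,\E\|X-c\|^2/d)$, valid for $X\in\mathbb R^d$ and any function $c$ of $\cC$. The following three lemmas are proved in Appendix D.

\begin{lemma}\label{lem1}
For $4P\le m\le K'$ and $m'\le m$,
\begin{align}
&I(\bm s_{\le m'};V,\bm y,\bm s_{>m}\mid\Theta)\le\frac{m'}{m}\,2n\ln m,\label{l1a}\\
&\Phi(m)\ge\frac N2\ln\frac m{2D}+I(\bm s_{\le m};\bm y\mid V,\bm s_{>m},\Theta),\label{l1b}\\
&\Phi(m)\le\Psi(m,1)+I(\bm s_{\le m};\bm y\mid\Theta)+n/2 .\label{l1c}
\end{align}
\end{lemma}

\begin{lemma}\label{lem2}
For positive integers $v,M$ with $vM\le K'$,
\begin{align}
\Psi(vM,v)\ge\Psi(M,1)-I(\bm s_{\le vM};\bm y\mid\Theta)-n/2 .
\end{align}
\end{lemma}

\begin{lemma}\label{lem3}
Let $\alpha=8L+4$ in case (a) and $\alpha=12$ in case (b). Let $q,M$ be positive integers with $M\ge32P$ and $M\ge2(q+\alpha)\ln M$, and put $m=M^{q+\alpha}$. In case (a), assume $K'\ge\lceil\ln(2n)\rceil m^2$. In case (b), assume $K'\ge m$ and $M\ge3\ln(2T)$. Then, with $c_1=10+\ln P$,
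\begin{align}
I(\bm s_{\le m};\bm y\mid V,\bm s_{>m},\Theta)\ge q\,\big(\Phi(M)-c_1n\big).
\end{align}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
Let $\varphi(m)=\Phi(m)/(n\ln m)$. By \eqref{l1a}, $0\le\varphi(m)\le2$ for $4P\le m\le K'$. Take $q=\lceil16\alpha b\rceil$. Choose $M_*$ so that every $M\ge M_*$ satisfies $M\ge32P$, $M\ge2(q+\alpha)\ln M$, and $\ln M\ge8bc_1$. Suppose that $M\ge\max\{M_*,2D\}$ and that the remaining assumptions of Lemma \ref{lem3} hold. Then \eqref{l1b}, Lemma \ref{lem3}, and $N\ge n/b$ give
\begin{align}\label{step}
\varphi(M^{q+\alpha})
&\ge\frac1{2b}\Big(1-\frac1{q+\alpha}\Big)+\frac q{q+\alpha}\Big(\varphi(M)-\frac{c_1}{\ln M}\Big)\notag\\
&\ge\frac3{8b}+\varphi(M)-\frac{2\alpha}q-\frac1{8b}\ \ge\ \varphi(M)+\frac1{8b}.
\end{align}
Let $\nu=\lfloor16b\rfloor+1$ and $\Omega=(q+\alpha)^\nu$. Since $0\le\varphi\le2$, inequality \eqref{step} cannot be applied $\nu$ times in succession.

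In case (a), start from $M_0=\lceil\max\{M_*,2D\}\rceil$. We conclude that $K'<\lceil\ln(2LT)\rceil M_0^{2\Omega}$. Hence $M_0^{2\Omega}\ge c\kappa$ for $K\ge2$, where $c>0$ depends only on $L$. For large $\kappa$ this forces $M_0\le3D$ and then $D\ge\kappa^{1/(3\Omega)}>1$. In particular $D=\MSE$, which proves (a) with $\gamma=1/(3\Omega)$.

In case (b), start from $M_0=\lceil\max\{M_*,2D,3\ln(2T)\}\rceil$. We conclude that $K'<M_0^\Omega$, and now neither $M_*$ nor $\Omega$ depends on $L$. Let $\gamma'=1/(2\Omega)$. If $K$ is large and $\ln(2T)\le K^{\gamma'}$, then again $M_0\le3D$, and $\MSE=D\ge K^{\gamma'}$. \qed

\subsection{Proof of Theorem \ref{thm2}}
The following lemma is essentially due to Wang \cite{wang}. Appendix D includes a proof for completeness. Below, $T_0$ is a sufficiently large constant that depends only on $b$.

\begin{lemma}\label{lem4}
For $\delta=432^{-1/\epsilon}$ and every $T\ge T_0$, some matrix $\bm A$ satisfies \eqref{frame}.
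\end{lemma}

By \eqref{frame}, each entry of $\bm c_{k,j}$ has variance at most $\delta^{-4}$ given $(\bm h,\omega)$. Thus $p_k(t)\le\eta/(\theta\delta^4)=\bar P$, and \eqref{power} holds. The rows of $\bm A$ have norm at most one, so the noise in each entry of the estimate has variance at most $\sigma^2/\eta$. Note also that $\Pr(|h_k(t)|^2<\theta)\le\theta$.

(a) By Hoeffding's inequality, a device stays silent throughout with probability at most $e^{-18\epsilon^2T}$. Every other device contributes exactly $\bm S_k$. Hence $\MSE\le Ke^{-18\epsilon^2T}+\sigma^2/(\epsilon\delta^4\bar P)$, which gives the claim.

(b) For $T<T_0$, the zero estimate has $\MSE=K\le\kappa\ln(2T_0)$. Let $T\ge T_0$. At least $(1-2\epsilon)T-\sqrt T\ge(1-3\epsilon)T$ columns are labeled, and $\mathcal U_k$ contains a fraction $1-d/K\ge1-\epsilon$ of them. So $|\mathcal U_k|\ge(1-4\epsilon)T$.

By Markov's inequality, more than $d$ devices are below the threshold with probability at most $K\theta/(d+1)=\epsilon$. All labels are equally likely, so each occurs with probability at least $(1-\epsilon)/Q$ in each round, independently over rounds. By the Chernoff and union bounds, some labeled column stays unserved with probability at most $\sqrt Te^{-\epsilon^2\sqrt T/4}\le1/T$. This event is independent of the updates. With $x=(d+1)/K\le1$, we obtain
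\begin{align}
\MSE\le\frac KT+\frac{\sigma^2}{\epsilon x\delta^4\bar P}\le\kappa+\frac{\sigma^2}{\epsilon x\delta^4\bar P}.
\end{align}
By the maximality of $d$, either $x>\epsilon$ or $\binom K{d+1}>\sqrt T$. In the second case,
$2\sqrt x\ge x\ln(e/x)>\frac{\ln T}{2K}\ge\frac1{4\kappa}$. Hence $1/x\le\max\{1/\epsilon,64\kappa^2\}$. \qed

\subsection{Proof of Theorem \ref{thm3}}
Theorem \ref{thm2} gives $T_{\rm nc}\le\lceil C_0\ln(2K)\rceil$ and $T_{\rm c}\le\lceil e^K\rceil$. By Theorem \ref{thm1}(a), $\MSE_{\rm c}\le D$ implies $\kappa\le\max\{C,D^{1/\gamma}\}$, so $T_{\rm c}\ge e^{cK}/2$ for a constant $c>0$.

It remains to bound $T_{\rm nc}$ from below, which is a cut-set argument. Let $P$ be as in Appendix A, $m=\lceil6D\rceil$, and $\theta=1/(bm^2P)$. A device has $|h_k(t)|^2\le\theta$ in all rounds with probability at least $(\theta/2)^T$. Suppose that $K(\theta/2)^T\ge m$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with probability at least $1/2$ there are $m$ such devices.

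Fix such an $\bm h$. Given $\omega$ and the other updates, $\bm y$ carries at most $\frac n2\ln(1+m^2\theta P)\le N/2$ nats about these $m$ updates. Their sum has variance $m$ per entry, so the Gaussian rate-distortion bound shows that the conditional MSE is at least $m/e$. Thus $\MSE_{\rm nc}\ge m/(2e)>D$. Therefore $T_{\rm nc}>\ln(K/m)/\ln(2/\theta)$. \qed

\subsection{Proof of Lemmas}
\noindent\textbf{Proof of Lemma \ref{lem1}.}
Let $\Lambda=I(\bm s_{\le m};V,\bm y\mid\bm s_{>m},\Theta)$. The chain rule gives
\begin{align}\label{chain}
\Lambda=\frac N2\ln\Big(1+\frac mD\Big)+I(\bm s_{\le m};\bm y\mid V,\bm s_{>m},\Theta)
=\Phi(m)+I(\bm s_{\le m};V\mid\bm y,\bm s_{>m},\Theta).
\end{align}
Since $\E\|V-\hat{\bm s}\|^2\le2ND$, the last term is at most $\frac N2\ln2$. This proves \eqref{l1b}.

For $k>m$, the signal $\bm u_k(t)$ is a function of $(\bm y^{t-1},\bm s_{>m},\Theta)$. Moreover, $\E\|\sum_{k\le m}\bm u_k(t)\|^2\le m^2LP$. The first expression in \eqref{chain} and $N\le n$ therefore give
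\begin{align*}
\Lambda\le\frac n2\ln(1+m)+\frac n2\ln(1+m^2P)\le2n\ln m .
\end{align*}
By independence of the updates, $\Lambda=\sum_{k\le m}I(\bm s_k;V,\bm y,\bm s_{\le k-1}\mid\bm s_{>m},\Theta)$. By symmetry, these terms are nondecreasing in $k$. The first $m'$ of them add up to the left side of \eqref{l1a}, which proves \eqref{l1a}.

For \eqref{l1c}, write $U=U_{m,1}$. We have $\Phi(m)\le I(\bm s_{\le m};U,\bm y\mid\bm s_{>m},\Theta)$, which we expand in the order $U(1),\bm y(1),U(2),\bm y(2),\ldots$. Each term for $\bm y(t)$ is at most $\frac L2\ln2$, because $\bm y(t)-U(t)-\sum_{k>m}\bm u_k(t)=\bm z(t)-\bm z'(t)$. The term for $U(t)$ is
\begin{align*}
H(U(t)\mid U^{t-1},\bm y^{t-1},\bm s_{>m},\Theta)-H(\bm z'(t))\le I(\bm s_{\le m};U(t)\mid U^{t-1},\bm y^{t-1},\Theta).
\end{align*}
The right sides add up to at most $I(\bm s_{\le m};U,\bm y\mid\Theta)=I(\bm s_{\le m};\bm y\mid\Theta)+\Psi(m,1)$. \qed

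\medskip
\noindent\textbf{Proof of Lemma \ref{lem2}.}
We may assume $v\ge2$. Split $[vM]$ into $v$ groups of size $M$. Let $X_j\in\mathbb R^n$ be the total signal of group $j$ over all rounds, plus its own independent standard Gaussian noise. Let $H_0=\frac n2\ln(2\pi e)$ and $\bar X=v^{-1/2}\sum_jX_j$. Then $\Psi(vM,v)=H(\bar X\mid\bm y,\Theta)-H_0$ and, by symmetry, $\Psi(M,1)=H(X_j\mid\bm y,\Theta)-H_0$.

Fix a value of $(\bm y,\Theta)$, and let $\tau=\sum_jH(X_j)-H(X_1,\ldots,X_v)$ under the conditional law. This is the smallest relative entropy of the law of $(X_j)_j$ with respect to a product law. Each $X_j$ is generated from the updates of its own group, whose prior law is a product. By data processing, $\tau$ is at most the relative entropy of the posterior of $\bm s_{\le vM}$ with respect to its prior. Thus $\E\tau\le I(\bm s_{\le vM};\bm y\mid\Theta)$.

We now adapt the argument of \cite{rioul} to dependent summands. Each $X_j$ has a smooth positive density, being a Gaussian convolution. So $X_j=R_j(Z_j)$, where $Z_j$ is standard Gaussian and $R_j$ is the Knothe map, a triangular diffeomorphism whose Jacobian has a positive diagonal. We have
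\begin{align*}
\E\ln\det\nabla R_j(Z_j)=H(X_j)-H_0,\qquad H(Z_1,\ldots,Z_v)=vH_0-\tau .
\end{align*}
Write $Z_j=\bar Z/\sqrt v+Z_j^\perp$ with $\bar Z=v^{-1/2}\sum_jZ_j$. The vector $Z^\perp$ lies in a subspace of dimension $n(v-1)$, and $\E\|Z^\perp\|^2\le nv$. Its entropy in that subspace is therefore at most $(v-1)H_0+n/2$. It follows that $H(\bar Z\mid Z^\perp)\ge H_0-\tau-n/2$.

For fixed $Z^\perp$, the map $\bar Z\mapsto\bar X$ is injective and triangular, with Jacobian $\frac1v\sum_j\nabla R_j(Z_j)$. Concavity of the logarithm, applied to each diagonal entry, gives
\begin{align*}
H(\bar X)\ge H(\bar X\mid Z^\perp)\ge H(\bar Z\mid Z^\perp)+\frac1v\sum_j\big(H(X_j)-H_0\big)\ge\frac1v\sum_jH(X_j)-\tau-\frac n2 .
\end{align*}
Averaging over $(\bm y,\Theta)$ completes the proof. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem3}.}
Let $\bm y_0(t)=\bm y(t)$. Obtain $\bm y_{i+1}(t)$ from $\bm y_i(t)$ by adding independent Gaussian noise, so that the total noise in $\bm y_i(t)$ has variance $M^i$ per entry. By the chain rule,
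\begin{align}
I(\bm s_{\le m};\bm y\mid V,\bm s_{>m},\Theta)\ge\sum_{i=0}^{q-1}J_i,\qquad
J_i=\sum_{t=1}^TI\big(\bm s_{\le m};\bm y_i(t)\mid\bm y_{i+1}(t),\bm y^{t-1},V,\bm s_{>m},\Theta\big).
\end{align}
We fix $i<q$ and show that $J_i\ge\Phi(M)-c_1n$. Put $v=M^i$, $m'=vM$, $W=\bm s_{\le m'}$, and $k_0=\lceil\ln(2n)\rceil$. Define
\begin{align*}
\text{case (a):}&\quad\lambda=M^{-4L},\quad g=vM^2/\lambda,\quad\ell=k_0/\lambda,\quad\beta=10g^2/v;\\
\text{case (b):}&\quad\lambda=M^{-3},\quad g=vM^2/\lambda,\quad\ell=M,\quad\beta=10\ell g^2/v .
\end{align*}
In case (a), $m'+\beta\le11M^{q+8L+3}\le m$ and $m'+\ell\beta\le k_0m^2\le K'$. In case (b), $m'+\ell\beta\le11M^{q+11}\le m\le K'$. We can therefore choose disjoint \emph{pools} $\cB_1,\ldots,\cB_\ell\subseteq[K']\setminus[m']$ of $\beta$ devices each.

\smallskip
\emph{Step 1: Masking sets.}
In round $t$, sort each pool by $|h_k(t)|$ and group its $2g$ weakest devices into consecutive pairs. An independent fair coin selects one device from each pair. Let $\cE_j(t)\subseteq\cB_j$ be the selected devices. The sets $\cE_j(t)$ are independent, uniformly distributed $g$-subsets of their pools. We call $\bm h(t)$ together with these coins the \emph{state} of round $t$. We add all coins to $\Theta$, which changes none of the quantities defined so far.

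The masking set $\cE$ of round $t$ is one of the sets $\cE_j(t)$ in case (a), and it is $\bigcup_j\cE_j(t)$ in case (b). With $k^*$ denoting the partner of $k$ in its pair, define
\begin{align*}
\bm\xi(t)=\sum_{k\le m'}\big(\bm u_k(t)-\bm u_{K'+k}(t)\big),\qquad
\bm e(t)=\sum_{k\in\cE}\big(\bm u_k(t)-\bm u_{k^*}(t)\big),\qquad
U(t)=\bm\xi(t)+\sqrt v\,\bm z'(t).
\end{align*}
The terms of $\bm\xi(t)$ are orthogonal in expectation by symmetry, and so are those of $\bm e(t)$ because of the coins. The $2g$-th smallest of $\beta$ independent unit exponentials has mean at most $2g/(\beta-2g)$. By \eqref{peak}, one pool thus contributes at most $8g^2LP/(\beta-2g)$ to $\E\|\bm e(t)\|^2$. Since $g\ge v$, in both cases
\begin{align}\label{moments}
\E\|\bm\xi(t)\|^2\le4vMLP,\qquad\E\|\bm e(t)\|^2\le vLP .
\end{align}

For a set $\cG$ disjoint from $[m']$, let
\begin{align*}
S(\cG)=\big(\cG,\ V,\ (\bm s_k)_{k\notin[m']\cup\cG}\big).
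\end{align*}
Write $S$ for $S(\cG)$ when $\cG$ is a uniform $g$-subset of a uniformly chosen pool, independent of everything else. By symmetry and \eqref{l1a}, applied with $m'+g$ in place of $m$,
\begin{align}\label{pot}
I(W;S,\bm y\mid\Theta)\le\frac{m'}{g}\,2n\ln m=\lambda n\,\frac{2(q+\alpha)\ln M}{M}\le\lambda n .
\end{align}

\smallskip
\emph{Step 2: A genie that enforces strong data processing.}
A genie will release side information over time, unseen by the transceiver. At round $t$, the \emph{history} $\cH$ consists of $\omega$, $\bm s_{>K'}$, the earlier states, $\bm y^{t-1}$, and everything released so far. Write $\cC=(\cH,\Theta)$. A \emph{probe} is a random variable generated from $(W,\cH)$ with fresh randomness, and the genie releases only probes. Because the transceiver is causal,
\begin{align}\label{causal}
\text{the states of rounds $t,\ldots,T$ are independent of }(\cH,\bm s_{\le K},V).
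\end{align}
Hence conditioning on $\cH$ and on $\cC$ are equivalent for variables that do not involve those states.

Steps 3 and 4 specify a number $\epsilon_0>0$ and a finite list of probes, defined relative to the current history. Before round $t$, the genie checks whether all listed probes $X$ satisfy
\begin{align}\label{sdpi}
I(X;S\mid\cH)\le\lambda I(X;W\mid\cH)+\epsilon_0 .
\end{align}
If one does not, the genie releases a copy of it, which joins the history, and checks again. Both sides of \eqref{sdpi} are numbers, so the schedule of releases is deterministic.

Consider the potential $I(W;S,\bm y\mid\cC)$, which starts at no more than $\lambda n$ by \eqref{pot}. Adding $\bm y(t)$ to the history lowers it by $I(W;\bm y(t)\mid\cC)$. A probe $X$ is independent of $(S,\bm y)$ given $(W,\cC)$, so its release lowers the potential by
\begin{align*}
I(X;S,\bm y\mid\cC)\ge I(X;S\mid\cC)>\lambda I(X;W\mid\cC)+\epsilon_0 .
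\end{align*}
Thus there are finitely many releases. Let $\Xi$ collect all of them. By the chain rule, $I(W;\Xi,\bm y\mid\Theta)$ is the sum of all the terms $I(X;W\mid\cC)$ and $I(W;\bm y(t)\mid\cC)$. Therefore
\begin{align}\label{genie}
I(W;\Xi,\bm y\mid\Theta)\le n .
\end{align}
Let $\cH_t$ and $\cC_t$ be the values of $\cH$ and $\cC$ after the releases preceding round $t$. Then \eqref{sdpi} holds for $\cH_t$. We next prove the leakage bound
\begin{align}\label{leak}
I\big(U(t);S(\cE)\mid\cC_t\big)\le4L,
\end{align}
where in case (a) the left side is averaged over $\cE=\cE_1(t),\ldots,\cE_\ell(t)$. This does not follow directly from \eqref{sdpi}, because the encoders see $\bm h(t)$ and can adapt $U(t)$ to the faded devices.

\smallskip
\emph{Step 3: Proof of \eqref{leak} in case (a).}
Given $\cH_t$, let $\mathsf P_{\cG}$ be the Markov kernel that draws $S(\cG)$ from its conditional law given $W$, and then draws a new $W$ from its conditional law given $S(\cG)$. It preserves the posterior law of $W$. As an operator on square-integrable functions of $W$, it is self-adjoint with spectrum in $[0,1]$, and $\langle f,\mathsf P_{\cG}f\rangle$ is the mean squared norm of the conditional expectation of $f$ given $S(\cG)$.

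Draw independent uniform $g$-subsets $\cG_j\subseteq\cB_j$ and independent uniform indices $j_1,j_2,\ldots\in[\ell]$. Let $W_0=W$, and obtain $W_k$ from $W_{k-1}$ through $\mathsf P_{\cG_{j_k}}$. The listed probes are $X_k=(\cG_{j_1},\ldots,\cG_{j_k},W_k)$ for $k\le k_0$, and $\epsilon_0=n(2\lambda)^{k_0}/4$. Let $I_k=I(X_k;W\mid\cH_t)$. Since the potential never increases, $I_1\le I(W;S\mid\cH_t)\le\lambda n$. We claim that
\begin{align}\label{contract}
I_{k+1}\le I(X_k;S\mid\cH_t)+\frac k\ell I_k .
\end{align}
Let $S'$ be the intermediate variable of the first step. Given the history and the sets, $W_0\to S'\to W_1\to W_{k+1}$ is a Markov chain, and $(S',W_1)$ has the law of $(S(\cG_{j_1}),W)$. The last $k$ steps form a copy of the probe $X_k$ started at $W_1$. There are two cases.
\begin{itemize}
\item If $j_1\notin\{j_2,\ldots,j_{k+1}\}$, bound the information between $W_0$ and $W_{k+1}$ by that between $S'$ and $W_{k+1}$. Here $\cG_{j_1}$ is uniform in its pool and independent of the later sets, so this case contributes at most $I(X_k;S\mid\cH_t)$.
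\item Otherwise, bound it by the information between $W_1$ and $W_{k+1}$. Given the later sets, this case has probability at most $k/\ell$, so it contributes at most $kI_k/\ell$.
\end{itemize}
This proves \eqref{contract}. With \eqref{sdpi}, we get $I_{k+1}\le2\lambda I_k+\epsilon_0$ for $k<k_0$. Hence $I_{k_0}\le n(2\lambda)^{k_0}$, and so $2I_{k_0}\le(2e\lambda)^{k_0}$.

Now fix a value of $\cC_t$, and let $\bar{\mathsf P}=\frac1\ell\sum_j\mathsf P_{\cE_j(t)}$ be the average over the actual masking sets. Let $\iota$ be the mutual information between the end points of $k_0$ stationary steps of $\bar{\mathsf P}$. By \eqref{causal}, $(\cE_j(t))_j$ is independent of $\cH_t$, and it has the law of $(\cG_j)_j$. Mutual information is convex in the kernel, so $\E\iota\le I_{k_0}$.

Let $f(W)$ take values in the unit ball of a Hilbert space, where $f$ may depend on all of $\cC_t$. Let $\tilde f=f-\E[f\mid\cC_t]$. Then
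\begin{align*}
\langle\tilde f,\bar{\mathsf P}\tilde f\rangle^{k_0}\le\langle\tilde f,\bar{\mathsf P}^{k_0}\tilde f\rangle\le\sqrt{2\iota}.
\end{align*}
The first inequality is H\"older's inequality for the spectral measure of $\tilde f$, which has mass at most one. The second is Pinsker's inequality, applied to the inner product of the values of $f$ at the two end points. Averaging over $\cC_t$ and using Jensen's inequality gives
\begin{align}\label{spectral}
\frac1\ell\sum_{j=1}^\ell\E\big\|\E[f\mid\cC_t,S(\cE_j(t))]-\E[f\mid\cC_t]\big\|^2\le\sqrt{2e\lambda}\le4M^{-2L}.
\end{align}

Let $Y=U(t)/\sqrt v$. Since $\bm\xi(t)$ is a function of $(W,\cC_t)$, the density of $Y$ given $(W,\cC_t)$ is a shifted standard Gaussian density. It has norm at most one in $L^2(\mathbb R^L)$, and we take it as $f(W)$. The two conditional expectations in \eqref{spectral} are then the densities $p_j$ and $p$ of $Y$ given $(\cC_t,S(\cE_j(t)))$ and given $\cC_t$, respectively.

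Let $p_0$ be the density of $\mathcal N(\bm0,\rho\bm I_L)$ with $\rho=1+4MP$. By \eqref{moments}, $\E\|Y\|^2\le L\rho$. Replacing $p$ by $(p+p_0)/2$ can only increase $\E\ln(p_j(Y)/p(Y))$. Therefore
\begin{align*}
I\big(Y;S(\cE_j(t))\mid\cC_t\big)
&\le\ln2+\E\ln\Big(1+\frac{|p_j(Y)-p(Y)|}{p_0(Y)}\Big)\\
&\le\ln2+\frac L2+(2\pi\rho)^{L/2}\,\E|p_j(Y)-p(Y)|,
\end{align*}
where we used $\ln(1+xe^y)\le x+y$ for $x,y\ge0$. By the Cauchy--Schwarz inequality and $\|p_j\|_{L^2}\le1$,
\begin{align*}
\E|p_j(Y)-p(Y)|=\E\int p_j|p_j-p|\le\E\|p_j-p\|_{L^2}.
\end{align*}
By \eqref{spectral}, the average of the right side over $j$ is at most $2M^{-L}$. Also $2\pi\rho\le M^2$, since $M\ge32P$. The average leakage is thus at most $\ln2+L/2+2\le4L$.

\smallskip
\emph{Step 4: Proof of \eqref{leak} in case (b).}
Take a binary tree of depth $\ell$. At the root, draw fresh channels for all devices outside the pools. At each node of depth $j\ge1$, draw fresh channels and coins for pool $\cB_j$. The path to a leaf specifies a complete state, distributed as the state of round $t$. For each leaf, compute $\bm\xi(t)$ by running the encoders of round $t$ on this state, and add independent Gaussian noise of variance $v$.

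For a node $w$, let $U_w$ be the list of these signals for the leaves below $w$. Let $S_w=S(\cG)$, where $\cG$ is the union of the masking sets drawn on the path to $w$. For $j\in[\ell]$, the listed probe $X_j$ consists of the states and signals of the leaves below a fixed node of depth $j$. We set $\epsilon_0=1/M$. By \eqref{moments},
\begin{align*}
I(X_j;W\mid\cH_t)\le2^{\ell-j}\,\frac L2\ln(1+4MP)\le2^{\ell-j}L\ln M .
\end{align*}

Write $I'$ for mutual information given $\cH_t$ and all states in the tree. Let $\Gamma_j=I'(U_w;S_w)$ for a node $w$ of depth $j$. By \eqref{causal}, $\Gamma_\ell$ is the left side of \eqref{leak}. Let $w$ have depth $j-1$ and children $w_1,w_2$. Given the states, $S_{w_1}$ and $S_{w_2}$ are functions of $S_w$. Hence
\begin{align*}
\Gamma_{j-1}\ge I'(U_{w_2};S_{w_2})+I'(U_{w_1};S_w\mid S_{w_2})\ge2\Gamma_j-I'(U_{w_1};S_{w_2}).
\end{align*}
Let $\cG'$ be the masking set drawn at $w_2$ itself. Given the states, $S_{w_2}$ is a function of $S(\cG')$. Moreover, $\cG'$ is a uniform $g$-subset of $\cB_j$, independent of the states of the leaves below $w_1$. Since $S$ uses pool $\cB_j$ with probability $1/\ell$, inequality \eqref{sdpi} gives
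\begin{align*}
I'(U_{w_1};S_{w_2})\le\ell\,I(X_j;S\mid\cH_t)\le\ell\big(\lambda2^{\ell-j}L\ln M+\epsilon_0\big).
\end{align*}
Solving the recursion yields
\begin{align*}
\Gamma_\ell\le2^{-\ell}\Gamma_0+\tfrac12\ell^2\lambda L\ln M+\ell\epsilon_0\le2^{-M}\Gamma_0+2L .
\end{align*}
As in Step 2, $I(W;S(\emptyset),\bm y\mid\cC)$ never increases as the history grows. By data processing and \eqref{l1a}, $\Gamma_0\le I(W;S(\emptyset),\bm y\mid\Theta)\le2n\ln m'\le nM$. Finally, $M\ge\max\{32,3\ln(2T)\}$ gives $2^M\ge MT$. Hence $\Gamma_\ell\le3L$.

\smallskip
\emph{Step 5: Bounding $J_i$.}
By symmetry, the $t$-th term of $J_i$ is unchanged if the set $[m]$ of unrevealed devices is replaced by another $m$-subset of $[K']$. Choose one that contains $[m']\cup\cB_j$ in case (a), or $[m']$ and all pools in case (b). The term is a conditional entropy of $\bm y_i(t)$ minus a fixed noise entropy. So it can only decrease if we enlarge the conditioning to include $\cC'=(\cC_t,S(\cE))$, which, jointly with the updates, is independent of the noises of round $t$. It is therefore at least
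\begin{align*}
I(\bm s_{\le K};\bm y_i(t)\mid\cC')-I(\bm s_{\le K};\bm y_{i+1}(t)\mid\cC').
\end{align*}
Up to a function of $\cC'$, the noiseless received signal equals $\bm\xi(t)+\bm e(t)$. By \eqref{moments} and the Gaussian bound,
\begin{align*}
I(\bm s_{\le K};\bm y_{i+1}(t)\mid\cC')\le\frac L2\ln(1+10P),\qquad
I(\bm s_{\le K};U(t)\mid\bm y_i(t),\cC')\le\frac L2\ln(2+P).
\end{align*}
These two bounds add up to at most $(2+\ln P)L$. By the chain rule, the $t$-th term of $J_i$ is thus at least $I(\bm s_{\le K};U(t)\mid\cC')-(2+\ln P)L$. Here
\begin{align*}
I(\bm s_{\le K};U(t)\mid\cC')=H(U(t)\mid\cC_t)-H(\sqrt v\bm z'(t))-I(U(t);S(\cE)\mid\cC_t).
\end{align*}
We average over $j$ in case (a), apply \eqref{leak}, and sum over $t$. Every $\cC_t$ is a function of $(\Xi,\bm y,\Theta)$, so $\sum_tH(U(t)\mid\cC_t)\ge H(U\mid\Xi,\bm y,\Theta)$. This gives
\begin{align*}
J_i\ge I(W;U\mid\Xi,\bm y,\Theta)-(6+\ln P)n\ge\Psi(vM,v)-(7+\ln P)n .
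\end{align*}
The last step uses \eqref{genie} and the fact that $U$ differs from $U_{vM,v}$ by a function of $(\bm y,\Theta)$. By \eqref{pot}, $I(\bm s_{\le M};\bm y\mid\Theta)\le I(W;\bm y\mid\Theta)\le n$. Lemma \ref{lem2} and \eqref{l1c} then give $\Psi(vM,v)\ge\Phi(M)-3n$. Hence $J_i\ge\Phi(M)-c_1n$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem4}.}
For large $T$, we have $r\le(1-5\epsilon)T$. Let $\bm A$ have independent $\mathcal N(0,1/(9T))$ entries. By the standard bound on the norm of a Gaussian matrix, $\|\bm A\|>1$ with probability at most $e^{-T/2}$.

Let $u=\lceil(1-4\epsilon)T\rceil\ge T/3$. For a unit vector $\bm x$ and a set $\mathcal U$ of $u$ columns, the bound $\Pr(\chi_u^2\le\tau u)\le(e\tau)^{u/2}$ gives $\Pr(\|\bm A_{\mathcal U}^\tr\bm x\|\le2\delta)\le(18\delta)^u$. Take a union bound over all such $\mathcal U$ and over a $\delta$-net of the unit sphere with at most $(3/\delta)^r$ points. The total probability is at most $2^T(3/\delta)^r(18\delta)^u\le(108\delta^\epsilon)^T=4^{-T}$. Outside these events, $\|\bm A_{\mathcal U}^\tr\bm x\|\ge2\delta-\delta$ for every unit vector $\bm x$, which gives \eqref{frame}. \qed

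\begin{thebibliography}{99}
\bibitem{nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{zou} Y. Zou, Z. Wang, X. Chen, H. Zhou, and Y. Zhou, ``Knowledge-guided learning for transceiver design in over-the-air federated learning,'' arXiv:2203.14753, 2022.
\bibitem{ma} X. Ma, S. Zehtabi, Y. Zou, T. Kim, and C. G. Brinton, ``Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI,'' arXiv:2607.16983, 2026.
\bibitem{cao} X. Cao, G. Zhu, J. Xu, and K. Huang, ``Optimized power control for over-the-air computation in fading channels,'' arXiv:1906.06858, 2019.
\bibitem{liu} W. Liu, X. Zang, Y. Li, and B. Vucetic, ``Over-the-air computation systems: Optimization, analysis and scaling laws,'' arXiv:1909.00329, 2019.
\bibitem{tang} S. Tang \emph{et al.}, ``Multi-slot over-the-air computation in fading channels,'' arXiv:2010.13559, 2020.
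\bibitem{hellstrom} H. Hellstr\"om, V. Fodor, and C. Fischione, ``Over-the-air federated learning with retransmissions (extended version),'' arXiv:2111.10267, 2021.
\bibitem{jafar} S. A. Jafar, ``Capacity with causal and non-causal side information: A unified view,'' arXiv:cs/0511001, 2005.
\bibitem{jeonwang} S.-W. Jeon, C.-Y. Wang, and M. Gastpar, ``Computation over Gaussian networks with orthogonal components,'' arXiv:1310.7112, 2013.
\bibitem{jeonjung} S.-W. Jeon and B. C. Jung, ``Opportunistic function computation for wireless sensor networks,'' \emph{IEEE Trans. Wireless Commun.}, 2016.
\bibitem{khisti} A. Khisti, B. Hern, and K. Narayanan, ``On modulo-sum computation over an erasure multiple access channel,'' arXiv:1206.3138, 2012.
\bibitem{ergodic} B. Nazer, M. Gastpar, S. A. Jafar, and S. Vishwanath, ``Ergodic interference alignment,'' arXiv:0901.4379, 2009.
\bibitem{johnson} O. Johnson, M. Aldridge, and R. Piechocki, ``Delay-rate tradeoff in ergodic interference alignment,'' arXiv:1004.0208, 2010.
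\bibitem{li} C. T. Li and A. \"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{kuznetsov} A. V. Kuznetsov and B. S. Tsybakov, ``Coding in a memory with defective cells,'' \emph{Probl. Peredachi Inf.}, 1974.
\bibitem{haikin} M. Haikin and R. Zamir, ``Analog coding of a source with erasures,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{fickus} M. Fickus and D. G. Mixon, ``Numerically erasure-robust frames,'' \emph{Linear Algebra Appl.}, 2012.
\bibitem{wang} Y. Wang, ``Random matrices and erasure robust frames,'' \emph{J. Fourier Anal. Appl.}, 2018.
\bibitem{goldsmith} A. J. Goldsmith and P. P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, 1997.
\bibitem{rioul} O. Rioul, ``Yet another proof of the entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, 2017.
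\bibitem{tao} T. Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, 2006.
\bibitem{ahlswede} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, 1976.
\end{thebibliography}

\end{document}
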